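\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,enumitem,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Relax}{\operatorname{Relax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\alph*)},leftmargin=2.4em}

\title{Sharp exponents for SGD with arbitrary stepsizes\\under interpolation and higher-order growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

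\begin{document}
\maketitle

\begin{abstract}
Davis, Drusvyatskiy, and Jiang~\cite{DDJ} found that long steps make gradient descent nearly linearly convergent under fourth-order growth. We determine how much of this speedup survives when each step sees one sample. We consider smooth interpolating losses whose mean grows with exact even order $p\ge4$ along its \emph{ravine}. With the best stepsizes, the local worst-case number of steps that stochastic gradient descent needs to reach distance $\varepsilon$ is, up to logarithms, $\varepsilon^{-(p-3)}$ for general losses and $\varepsilon^{-\max\{p-5,0\}}$ for locally convex losses. Among these classes, stepsizes alone thus give a nearly-linear rate exactly when the growth is quartic and each loss is locally convex. The upper bounds are dimension-free, hold with high probability, and use a predetermined schedule. The lower bounds allow arbitrary adaptive stepsizes. The first holds for a fixed system of two equations in two unknowns; in the second, the instance grows with $1/\varepsilon$. Finally, we show that extrapolation restores a local nearly-linear rate for every such $p$, with single samples and without convexity.
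\end{abstract}

\section{Introduction}

The paper~\cite{DDJ} showed that a singular Hessian need not slow gradient descent by much. Under fourth-order growth, short steps carry the iterates to a manifold of slow growth, the \emph{ravine}, and one long step then covers a fixed fraction of the distance to the solution. Accuracy $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ gradients, compared with order $\varepsilon^{-2}$ for a constant stepsize. Davis and Drusvyatskiy~\cite{DD} later gave a short proof for locally convex objectives with an isolated minimizer. There, convexity simplifies the argument but does not change the rate.

The motivating applications are overparameterized problems. Their objectives are means $f=\E f_\xi$ of losses that vanish simultaneously at the solution, a property called \emph{interpolation}. Under quadratic growth, interpolation lets stochastic gradient descent (SGD) inherit the linear rate of gradient descent~\cite{MBB,LDBDM}. One might expect SGD to inherit the nearly-linear rate under fourth-order growth as well.

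In this work, we show that in general it does not, and we find the rates that it can attain. For instance, consider the two residuals
\begin{equation}\label{eq:example}
R_\pm(u,v)=\tfrac1{36}\bigl(1-e^{-V}\bigr)^2\pm v\exp\bigl(\tfrac13e^{-u}\bigr),
\qquad V=3(e^u-1)+\tfrac12v^2 .
\end{equation}
The function $f=\frac12(R_+^2+R_-^2)$ has a unique minimizer at the origin, near which it is convex and grows at least quartically. Hence~\cite{DD} applies to it. Yet from any point with $u_0\in(0,\frac13]$, a method that moves along $\nabla R_+$ or $\nabla R_-$ at each step needs at least $\frac1{4\varepsilon}-\frac1{3u_0}$ steps to reach distance $\varepsilon$. This holds for all real stepsizes and every order of the samples.

More generally, suppose that $f$ grows with exact even order $p\ge4$ along the ravine. We prove the following local worst-case sample counts, up to logarithmic factors and uniformly in the dimension. ``Nearly linear'' means $\log^{2+o(1)}(1/\varepsilon)$ samples at a fixed confidence level.
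\begin{center}
\begin{tabular}{lcc}
\toprule
 & general losses & locally convex losses\\
\midrule
SGD, best stepsizes, $p=4$ & $\varepsilon^{-1}$ & nearly linear\\
SGD, best stepsizes, $p\ge6$ & $\varepsilon^{-(p-3)}$ & $\varepsilon^{-(p-5)}$\\
SGD with extrapolation & nearly linear & nearly linear\\
\bottomrule
\end{tabular}
\end{center}
Each polynomial entry is both an upper and a lower bound. A constant stepsize needs order $\varepsilon^{-(p-2)}$ steps already on $v^2+u^p$. Long steps therefore save one power of $1/\varepsilon$ in general, and up to three under convexity. In particular, the two hypotheses of~\cite{DD}, with convexity imposed on each loss, single out the only one of these classes in which stepsizes suffice.

The exponents have a simple source. On the ravine, at distance $r$ from the solution, a sampled gradient has a tangential part of size $r^{p-1}$ and a normal part of some size $r^\nu$. A step with stepsize $A$ gains $Ar^{p-1}$ and lands $Ar^\nu$ away from the ravine. The way back is curved, and can cost $(Ar^\nu)^2$. Useful stepsizes are thus at most $r^{-(2\nu-p+1)}$. Halving $r$ requires a total stepsize of order $r^{-(p-2)}$, which leads to the exponent
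\[
\max\{2p-3-2\nu,\,0\}.
\]
We prove that this exponent is sharp for every integer $\nu$ between $p/2$ and $p-1$. Interpolation gives $\nu=p/2$, and convexity improves this to $\nu=p/2+1$. Extrapolation avoids the obstruction by amplifying a step in several rounds and removing the normal error after each.

\paragraph{Related work.}
Linear rates for SGD under interpolation are known under strong convexity, quadratic growth, or the Polyak--\L ojasiewicz inequality~\cite{MBB,Vaswani,Loizou,LDBDM}. Under weaker \L ojasiewicz inequalities, the standard guarantees are polynomial~\cite{Fatkhullin}. With exact gradients, exponentially growing stepsizes were analyzed for homogeneous degenerate losses in~\cite{Ho}, and interleaved long and short steps for multiscale problems in~\cite{Kelner}. The latter paper also treats stochastic quadratics, using minibatches that grow with the dimension. The ravine and the condition of exact growth along it are taken from~\cite{DDJ}. Our Lemma~\ref{lem:vanishing}(b) extends to all orders the observation of~\cite{DD} that convexity removes a cubic coupling term.

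Stepsize schedules can accelerate gradient descent on smooth convex functions~\cite{AP}, and limits on this acceleration are proved in~\cite{MaChen,JeongHong}. Those lower bounds concern predetermined schedules, whereas ours permit full knowledge of the problem. That noise induces a second-order drift along a manifold of minimizers is well known~\cite{Katzenberger,LWA}. Our examples turn this drift into a pathwise obstruction for steps of any length.

Extrapolating through two relaxed points is the original ravine step of Gelfand and Tsetlin~\cite{GT}. Related devices are projective integration~\cite{GK} and Lookahead~\cite{Lookahead}. On stochastic linear regression, standard momentum can fail to accelerate SGD, while modified schemes improve the dependence on the condition number~\cite{Kidambi,LiuBelkin}. On~\eqref{eq:example}, extrapolation is superpolynomially faster than every stepsize rule.

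\section{Setup, algorithm, and main theorems}

Fix an even integer $p=2m\ge4$. Let $f=\E f_\xi$, where the losses $f_\xi:\R^d\to\R$ are differentiable and measurable in $\xi$. We place a minimizer at the origin and work in an open ball $U$ around it. Set $H:=\nabla^2f(0)$, and let $P$ and $Q$ be the orthogonal projections onto its range $\mathsf P$ and null space $\mathsf Q$. The solution set and the ravine are
\[
S:=\{x\in U:f(x)=0\},\qquad \M:=\{x\in U:P\nabla f(x)=0\}.
\]

\begin{assumption}[Interpolation and growth of order $p$]\label{ass:main}\leavevmode
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item Each $f_\xi$ is nonnegative and $C^\infty$ on $U$, with $f_\xi(0)=0$. For each $k$ there is a constant $L_k$ with $\norm{\nabla^kf_\xi}_{\rm op}\le L_k$ on $U$ for all $\xi$.
\item The matrix $H$ is nonzero, and there are $D_{\rm lb},D_{\rm ub}>0$ such that
\[
D_{\rm lb}\dist(z,S)^p\le f(z)\le D_{\rm ub}\dist(z,S)^p\qquad\text{for all }z\in\M .
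\]
\end{enumerate}
\end{assumption}

For $p=4$, condition (A2) holds near the origin whenever $f$ has fourth-order growth and $\nabla^2f$ has constant rank on $S$, as in~\cite{DDJ}; see Remark~\ref{rem:quartic}. The rank condition is vacuous at an isolated minimizer.

For an integer $\nu\in[m,p-1]$, we say that the losses have \emph{noise order} $\nu$ if
\begin{equation}\label{eq:noise}
\norm{\nabla f_\xi(z)}\le D\dist(z,S)^\nu
\end{equation}
for some $D$, almost every $\xi$, and all $z\in\M$ in some ball around the origin. Lemma~\ref{lem:vanishing} shows that one may take
\begin{equation}\label{eq:orders}
\nu=m\ \text{ always},\qquad \nu=m+1\ \text{ if the losses are convex on }U,\qquad \nu=p-1\ \text{ if }f_\xi\equiv f.
\end{equation}

Fix a short stepsize $\eta\in(0,1/L_2]$. The \emph{data} consist of $p$, $\eta$, the smallest nonzero eigenvalue $\mu$ of $H$, and the constants and radii in Assumption~\ref{ass:main} and~\eqref{eq:noise}. Unless stated otherwise, the constants $c,C>0$, the notation $O$ and $\Theta$, and the phrase ``near the origin'' depend only on the data. In particular, they do not depend on $d$.

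Let $\Relax(y)$ denote the result of $K$ steps of SGD with stepsize $\eta$, started at $y$. Every gradient in Algorithm~\ref{alg:main} uses one fresh independent sample. When $n=1$, the algorithm is plain SGD with a predetermined positive schedule.

\begin{algorithm}[ht]
\caption{SGD with long steps and $n-1$ extrapolations per epoch}\label{alg:main}
\begin{algorithmic}[1]
\Require initial point $x$, stepsize $\eta$, $\delta\in(0,1)$, integers $s_0,a,n\ge1$ with $\kappa:=p-2-an\ge0$
\For{$s=s_0,s_0+1,\dots$} \Comment{stage}
 \State $r\gets2^{-s}$,\quad $\ell\gets\lceil(\kappa s+\log(s/\delta))^2\rceil$,\quad $A\gets\ell^{-6}r^{-a}$,\quad $K\gets\ell s$,\quad $J\gets\ell^{6n+1}r^{-\kappa}$
 \For{$j=1,\dots,J$} \Comment{epoch with anchor $x$}
  \State $y\gets\Relax(x-A\nabla f_\xi(x))$ \Comment{long step}
  \For{$i=1,\dots,n-1$}
   \State $y\gets\Relax(x+A(y-x))$ \Comment{extrapolation}
  \EndFor
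  \State $x\gets y$
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose that Assumption~\ref{ass:main} holds, that the losses have noise order $\nu$, and that $a\le2\nu-p+1$. There is a constant $C$ with the following property. Run Algorithm~\ref{alg:main} with $s_0\ge C(1+\log\log(3/\delta))$ from a point of norm at most $2^{-ps_0}$. Then with probability at least $1-\delta$, for every $\varepsilon\in(0,2^{-s_0})$, all iterates lie within $\varepsilon$ of $S$ after
\[
O\!\left(\varepsilon^{-\kappa}\,\log^2\frac1\varepsilon\,\Bigl(\kappa\log\frac1\varepsilon+\log\frac{\log(1/\varepsilon)}{\delta}\Bigr)^{12n+4}\right)
\]
samples. In particular:
\begin{enumerate}
\item Plain SGD, with $n=1$ and $a=\min\{2\nu-p+1,\,p-2\}$, attains $\kappa=\max\{2p-3-2\nu,\,0\}$.
\item The choice $a=1$, $n=p-2$ attains $\kappa=0$ under Assumption~\ref{ass:main} alone.
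\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $N\ge2$. In each case below there are real-analytic losses $f_1,\dots,f_N$ on $\R^N$ that satisfy Assumption~\ref{ass:main} under uniform sampling, and whose mean is minimized only at the origin. The conclusions hold for every $\varepsilon\in(0,\frac14]$ and every $x_0$ with first coordinate $u_0\in(0,\frac13]$. Write $T_\kappa:=(4\varepsilon)^{-\kappa}-(3u_0)^{-\kappa}$.
\begin{enumerate}
\item The losses are squares $f_i=R_i^2$, and their mean is convex near the origin. If each step $x_{k+1}-x_k$ is a linear combination of at most $N-1$ of the vectors $\nabla R_i(x_k)$, then $\norm{x_k}>\varepsilon$ for all $k<T_{p-3}$.
\item Given an integer $\nu\in[m,p-2]$, the losses have noise order $\nu$, with data independent of $N$, and they are convex on $U$ if $\nu>m$. Let $x_{k+1}=x_k-\alpha_k\nabla f_{i_k}(x_k)$, where $i_k$ is uniform and independent of the past, and $\alpha_k\in\R$ depends arbitrarily on the problem, the past, and $i_k$. Then for every integer $0\le T<T_{2p-3-2\nu}$, with probability at least $1-T/N$ we have $\norm{x_k}>\varepsilon$ for all $k\le T$.
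\end{enumerate}
\end{theorem}

The upper bounds in the table follow from Theorem~\ref{thm:upper} and~\eqref{eq:orders}. The lower bounds follow from Theorem~\ref{thm:lower}(a) with $N=2$, and from Theorem~\ref{thm:lower}(b) with $\nu=m+1$ and $N\ge2T_{p-5}$.

\begin{remark}[Scope of the lower bounds]
Theorem~\ref{thm:lower}(a) covers stochastic Polyak steps, line searches, clipping, reshuffling, and nonlinear Kaczmarz methods. It also covers their minibatch versions, provided each batch omits a sample. Neither part confines the iterates to a neighborhood. The bounds do not apply to momentum, variance reduction, or coordinatewise preconditioning. They are worst-case statements, so SGD may be faster on models with additional structure.
\end{remark}

\section{Local estimates}

By the implicit function theorem, near the origin $\M$ is the image of a smooth map $\chi$ on $\mathsf Q$ with $Q\chi(u)=u$, and its tangent space at the origin is $\mathsf Q$. Since $f$ is locally strongly convex along $\mathsf P$, we have
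\begin{equation}\label{eq:errorbound}
\norm{x-\chi(Qx)}=O(\norm{P\nabla f(x)}).
\end{equation}
Clearly $S\subset\M$. With $S_0:=\chi^{-1}(S)$, we have $\dist(\chi(u),S)=\Theta(\dist(u,S_0))$. The nearest-point projection $\pi$ onto $\M$ is smooth near the origin. Its derivative at $z\in\M$ is the orthogonal projection $\Pi_z$ onto the tangent space. The operator norms of the derivatives of $\chi$ and $\pi$ are bounded in terms of the data.

Say that a smooth map $G$ on $\mathsf Q$ \emph{vanishes to order $k$} if its derivatives of order less than $k$ are zero on $S_0$ near the origin. Equivalently, $G(\bar u+tw)=O(|t|^k)$ as $t\to0$ for each such $\bar u\in S_0$ and each $w\in\mathsf Q$, with no uniformity required. Taylor expansion at a nearest point of $S_0$ then gives
\begin{equation}\label{eq:taylor}
\norm{D^jG(u)}=O(\dist(u,S_0)^{k-j}),\qquad0\le j\le k,
\end{equation}
with a constant controlled by a bound on $D^kG$.

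We also use Glaeser's inequality~\cite{Glaeser}: if $g\ge0$ has an $L$-Lipschitz gradient around one of its zeros, then close to that zero
\begin{equation}\label{eq:glaeser}
\norm{\nabla g(x)}^2\le2Lg(x).
\end{equation}
It follows by applying the descent lemma to the point $x-\nabla g(x)/L$. Finally, define
\[
h:=f\circ\chi,\qquad h_\xi:=f_\xi\circ\chi,\qquad G_\xi:=\nabla f_\xi\circ\chi,\qquad F:=f\circ\pi .
\]
The first lemma, combined with~\eqref{eq:taylor}, proves~\eqref{eq:orders}.

\begin{lemma}[Orders of vanishing]\label{lem:vanishing}
The following hold for almost every $\xi$.
\begin{enumerate}
\item The functions $h$ and $h_\xi$ vanish to order $p$, the map $\nabla f\circ\chi$ to order $p-1$, and $G_\xi$ to order $m$.
\item If the losses are convex on $U$, then $G_\xi$ vanishes to order $m+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, estimates as $t\to0$ need not be uniform.

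(a). The claim for $h$ follows from (A2). Fix $\bar u\in S_0$ and $w\in\mathsf Q$. Fatou's lemma shows that $\liminf_{t\downarrow0}t^{-p}h_\xi(\bar u+tw)$ is finite almost surely. Since $h_\xi\ge0$, the Taylor coefficients of $t\mapsto h_\xi(\bar u+tw)$ of degree less than $p$ must then be zero. Applying this to a countable dense set of pairs $(\bar u,w)$ and using continuity proves the claim for $h_\xi$. Inequality~\eqref{eq:glaeser} gives $\norm{G_\xi}^2\le2L_2h_\xi$, which proves the claim for $G_\xi$. Lastly, $\nabla f\in\mathsf Q$ on $\M$ and $QD\chi$ is the identity on $\mathsf Q$, so $\nabla f\circ\chi=\nabla h$.

(b). Fix $\bar u$ and $w$. Consider the curve $z(t):=\chi(\bar u+tw)$ and its tangent line $x(t):=z(0)+t\dot z$, where $\dot z:=z'(0)$. Note that $z(t)=\chi(Qx(t))$. Suppose that
\begin{equation}\label{eq:contact}
x(t)-z(t)=O(|t|^k)
\end{equation}
for some $2\le k\le m$. This is true for $k=2$.

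Let $g$ be either $f_\xi$ or $f$. Expanding around $z(t)$ and using (a), we find $g(x(t))=O(|t|^p+|t|^{m+k}+|t|^{2k})=O(|t|^{2k})$. Hence the second derivative of this smooth function of $t$ is $O(|t|^{2k-2})$. That derivative equals $\varphi(x(t))$, where
\[
\varphi(x):=\nabla^2g(x)[\dot z,\dot z].
\]
By convexity $\varphi\ge0$, so~\eqref{eq:glaeser} applies to $\varphi$ and gives
\[
\frac{d^2}{dt^2}\nabla g(x(t))=\nabla\varphi(x(t))=O(|t|^{k-1}).
\]
By (a), the map $t\mapsto\nabla g(x(t))$ and its derivative are zero at $t=0$. Integrating twice yields $\nabla g(x(t))=O(|t|^{k+1})$. For $g=f$, the bound~\eqref{eq:errorbound} now improves~\eqref{eq:contact} from $k$ to $k+1$.

Repeating the argument up to $k=m$ shows that both $\nabla f_\xi(x(t))$ and $x(t)-z(t)$ are $O(|t|^{m+1})$. Hence so is $\nabla f_\xi(z(t))$.
\end{proof}

From now on we discard the exceptional null set of samples.

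\begin{remark}[Quartic growth]\label{rem:quartic}
For $y\in S$ near the origin, the null space of $\nabla^2f(y)$ lies in that of $P\nabla^2f(y)$, which is the tangent space of $\M$ at $y$. If $\nabla^2f$ has constant rank on $S$, the two spaces coincide, so $\nabla^2h=0$ on $S_0$. Nonnegativity then forces $\nabla^3h=0$ there. The upper bound in (A2) with $p=4$ follows from~\eqref{eq:taylor}.
\end{remark}

\begin{lemma}[The objective along the ravine]\label{lem:F}
For $z\in\M$ and $x\in\R^d$ near the origin,
\[
\nabla F(z)=\Pi_z\nabla f(z),\qquad\norm{\nabla F(z)}=\Theta(\dist(z,S)^{p-1}),\qquad\norm{\nabla^2F(x)}=O(\dist(x,S)^{p-2}).
\]
\end{lemma}

\begin{proof}
The identity is the chain rule. The upper bounds follow from $F=h\circ Q\pi$, estimate~\eqref{eq:taylor}, and $\dist(\pi(x),S)\le2\dist(x,S)$. For the lower bound, write $z=\chi(u)$ and let $\bar u\in S_0$ be nearest to $u$. The expansion of $h$ at $\bar u$ starts in degree $p$, so
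\[
\ip{\nabla h(u)}{u-\bar u}=p\,h(u)+O(\norm{u-\bar u}^{p+1})\ge c\norm{u-\bar u}^p .
\]
Since $\nabla h(u)=D\chi(u)^\top\nabla F(z)$, the claim follows.
\end{proof}

We next describe one stochastic step at a small scale $r$. Fix a small constant $\rho$ such that the preceding estimates hold on the ball of radius $4\rho$, and set $C_0:=(2/D_{\rm lb})^{1/p}+2$. Call $x$ \emph{admissible} if $\norm x\le\rho$ and $\dist(x,S)\le C_0r$. Define
\[
\sigma(x):=1+\frac{\norm{x-\pi(x)}}{r^\nu},\qquad B(x):=\frac{\nabla F(\pi(x))}{r^{p-1}},\qquad b:=2\nu-p+1\ge1 .
\]

\begin{lemma}[One step]\label{lem:step}
Suppose that the losses have noise order $\nu$, that $r$ is sufficiently small, and that $x$ is admissible. Write $\sigma=\sigma(x)$ and $x^+=x-\alpha\nabla f_\xi(x)$ with $\alpha>0$.
\begin{enumerate}
\item We have $\norm{\nabla f_\xi(x)}=O(r^\nu\sigma)$ and $\norm{B(x)}=O(1)$.
\item There is a vector $\zeta=\zeta(x,\xi)$ with $\E\zeta=0$ and $\norm\zeta=O(\sigma)$ such that, whenever $\norm{x^+-x}\le\rho$,
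\[
\pi(x^+)-\pi(x)=\alpha r^{p-1}\Bigl(-B(x)+\zeta+O\bigl(r\sigma+(1+\alpha)r^b\sigma^2\bigr)\Bigr).
\]
\item For $\alpha=\eta$, there is $\lambda=\lambda(x,\xi)\in[\frac12,1]$ with $\E\lambda\le1-c$ and $\sigma(x^+)\le(1+Cr)\lambda\sigma+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=\pi(x)$ and $w=x-z$. Then $\dist(z,S)=O(r)$, $\norm w\le\min\{r^\nu\sigma,C_0r\}$, and
\begin{equation}\label{eq:expand}
\nabla f_\xi(x)=\nabla f_\xi(z)+\nabla^2f_\xi(z)w+O(\norm w^2).
\end{equation}

(a). Combine~\eqref{eq:expand}, \eqref{eq:noise}, and Lemma~\ref{lem:F}.

(b). The map $D\chi$ is an isomorphism from $\mathsf Q$ onto the tangent space, with inverse $Q$. Apply~\eqref{eq:taylor} with $j=1$ to $h_\xi$, $G_\xi$, and $\nabla f\circ\chi$, which vanish to orders $p$, $\nu$, and $p-1$. Using symmetry of the Hessians, we obtain
\[
\Pi_z\nabla f_\xi(z)=O(r^{p-1}),\qquad\Pi_z\nabla^2f_\xi(z)=O(r^{\nu-1}),\qquad\Pi_z\nabla^2f(z)=O(r^{p-2}).
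\]
Set $X:=r^{1-p}\,\Pi_z(\nabla f_\xi(z)+\nabla^2f_\xi(z)w)$. Since $2\nu\ge p$ and $\nu\ge2$, we have $\norm X=O(\sigma)$ and $\E X=B(x)+O(r\sigma)$. Moreover, $D\pi(x)=\Pi_z+O(\norm w)$, so~\eqref{eq:expand} and (a) give
\[
\pi(x^+)-\pi(x)=-\alpha r^{p-1}X+O\bigl(\alpha(1+\alpha)r^{2\nu}\sigma^2\bigr).
\]
Take $\zeta:=\E X-X$.

(c). If $w=0$, take $\lambda=\frac12$ and use (a). Otherwise put $\hat w:=w/\norm w$ and $M:=I-\eta\nabla^2f_\xi(z)$. The point $z$ is within $O(r)$ of a minimizer of $f_\xi$, so the eigenvalues of $M$ lie in $[0,1+Cr]$. Thus $M^2\preceq M+CrI$ after enlarging $C$. Since $\hat w$ is normal to $\M$ and $\rho$ is small, $\ip{\nabla^2f(z)\hat w}{\hat w}\ge\mu/2$. Therefore $\E\norm{M\hat w}^2\le1-\eta\mu/4$ for small $r$.

Define $\lambda:=\frac12(1+\min\{1,\norm{M\hat w}\})$. Then $\E\lambda\le1-c$ and $\norm{M\hat w}\le(1+Cr)\lambda$. By~\eqref{eq:expand},
\[
\dist(x^+,\M)\le\norm{x^+-z}\le\norm{Mw}+O(r^\nu+r\norm w),
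\]
which proves the claim because $\lambda\ge\frac12$.
\end{proof}

\section{Proof of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first fix an event of probability at least $1-\delta$. The rest of the argument is deterministic.

\smallskip
\noindent\emph{Step 0: sizes of the parameters.}
Take the constant in the condition on $s_0$ large. Then in every stage $\ell$ exceeds any prescribed constant, and $rK^9\le1$. Adding the inequalities $a\le b$ and $a\le p-2$ gives $2a\le2\nu-1$, and hence $a\le\nu-1$. Since $K\ge\ell$, we obtain
\begin{equation}\label{eq:sizes}
A\ge K^3,\qquad Ar^\nu\le r\ell^{-6},\qquad Ar^b\le\ell^{-6},\qquad\gamma:=A^nr^{p-2}=\ell/J\le\ell^{-6}.
\end{equation}

\smallskip
\noindent\emph{Step 1: the good event.}
Fix a stage. Attach to each short step the multiplier $\lambda$ of Lemma~\ref{lem:step}(c), using $\lambda=\frac12$ if the current point is not admissible. We first require that
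\begin{equation}\label{eq:windows}
\text{any $\ell$ consecutive multipliers in one call to $\Relax$ have product at most $2^{-p}$.}
\end{equation}
By Markov's inequality and a union bound, this fails with probability at most $nJK\,2^p(1-c)^\ell$.

Call the long step of an epoch and the $K$ steps after it \emph{leading}. Consider a leading step with stepsize $\alpha$ from a point $x'$, in an epoch with anchor $x$. Attach to it the increment $\gamma(\alpha/A)\ip{B(x)}{\zeta(x',\xi)}$. Its absolute value is at most $\beta:=C\gamma(\alpha/A)\sigma(x')$, a quantity known before the sample is drawn. If $x$ or $x'$ is not admissible, set both the increment and $\beta$ to zero.

The running sum $W$ of these increments within the stage is a martingale. By Hoeffding's lemma, $\exp(tW-\frac12t^2\sum\beta^2)$ is a supermartingale for each $t\in\R$. Put $\theta:=2^{-p-3}$. The maximal inequality with $t=\pm\theta\ell$ shows that, except with probability $2\exp(-\theta^2\ell/2)$,
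\begin{equation}\label{eq:martingale}
|W|\le\theta\quad\text{at all times at which }\textstyle\sum\beta^2\le1/\ell .
\end{equation}
Since $\log(nJKs^2/\delta)=O(\sqrt\ell)$, the two failure probabilities add up to at most $\delta/s^2$. Thus, with probability at least $1-\delta$, both \eqref{eq:windows} and~\eqref{eq:martingale} hold in every stage. We work on this event.

\smallskip
\noindent\emph{Step 2: relaxation.}
Let $y_0,\dots,y_K$ be the iterates of one call to $\Relax$. Suppose that every point within $r/2$ of $y_0$ is admissible, and that
\begin{equation}\label{eq:entry}
\sigma(y_0)\le\bar\sigma\qquad\text{for some }\bar\sigma\in[K,\;r^{1-\nu}\ell^{-2}].
\end{equation}
As long as the preceding iterates are admissible, Lemma~\ref{lem:step}(c), condition~\eqref{eq:windows}, and the bound $(1+Cr)^K\le2$ give
\[
\sigma(y_k)\le2^{1-p\lfloor k/\ell\rfloor}\,\bar\sigma+O(\ell).
\]
By Lemma~\ref{lem:step}(a), the distance traveled is then $O(r^\nu\ell\bar\sigma)=O(r/\ell)$. By induction, all the iterates are admissible. Since $2^{-pK/\ell}=r^p$, there is a constant $C_1\ge1$ with
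\begin{equation}\label{eq:sums}
\sigma(y_K)\le C_1\ell,\qquad\sum_{k<K}\sigma(y_k)=O(\ell\bar\sigma),\qquad\sum_{k<K}\sigma(y_k)^2=O(\ell\bar\sigma^2).
\end{equation}
Summing Lemma~\ref{lem:step}(b) yields
\begin{equation}\label{eq:relax}
\pi(y_K)-\pi(y_0)=r^{p-1}\Bigl(\eta\sum_{k<K}\zeta_k+O(K+r\ell\bar\sigma+r^b\ell\bar\sigma^2)\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
\norm{\pi(y_K)-\pi(y_0)}=O(r^{p-1}\ell\bar\sigma+r^{2\nu}\ell\bar\sigma^2).
\end{equation}

\smallskip
\noindent\emph{Step 3: one epoch.}
Call an anchor $x$ \emph{regular} if
\[
\norm x\le\rho/2,\qquad F(x)\le2r^p,\qquad\sigma(x)\le2^pC_1\ell .
\]
In that case $\norm{x-\pi(x)}\le r$ and $\dist(x,S)\le(C_0-1)r$, so every point within $r$ of $x$ is admissible. Fix a regular anchor, and let $y^{(i)}$ be the output of the $i$th call to $\Relax$ in its epoch.

By~\eqref{eq:sizes}, the long step has length $O(A\ell r^\nu)=O(r\ell^{-5})$. Step~2 therefore applies to the first call, with $\bar\sigma=CA\ell$. Let $Z$ be the sum of the vectors $(\alpha/A)\zeta$ over the leading steps. By~\eqref{eq:sums}, we have $\norm Z=O(\ell^2)$. The epoch adds $\gamma\ip{B(x)}Z$ to $W$ and $O(\gamma^2\ell^3)$ to $\sum\beta^2$.

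\smallskip
\noindent\emph{Claim:} For $i=1,\dots,n$, Step~2 applies to the $i$th call, and
\begin{equation}\label{eq:epoch}
\pi(y^{(i)})-\pi(x)=A^ir^{p-1}\bigl(-B(x)+Z+O(1/\ell)\bigr).
\end{equation}

\noindent\emph{Proof of Claim.}
For $i=1$, add~\eqref{eq:relax} to Lemma~\ref{lem:step}(b) for the long step. After division by $Ar^{p-1}$, the error is $O(K/A+r\ell^2+Ar^b\ell^3)=O(1/\ell)$.

Suppose the claim holds for some $i<n$. Write $y:=y^{(i)}$, $y':=x+A(y-x)$, and $t:=A^{i+1}r^{p-1}$. Since $2\le i+1\le n$,
\begin{equation}\label{eq:t}
t\le r\ell^{-6},\qquad Ar^{p-1}\le t/A,\qquad A^2r^{2\nu}\le rt .
\end{equation}
Both $x$ and $y$ lie within $O(\ell r^\nu)$ of $\M$. Hence $\norm{y'-x}=O(\ell^2t+A\ell r^\nu)=O(r\ell^{-4})$. Expanding $\pi(y)$ and $\pi(y')$ around $x$ gives
\[
e:=\pi(y')-\pi(x)-A\bigl(\pi(y)-\pi(x)\bigr)=O(\norm{y'-x}^2)=O(\ell^2rt).
\]
The identity $y'-\pi(y')=(1-A)(x-\pi(x))+A(y-\pi(y))-e$ now shows that $y'$ satisfies~\eqref{eq:entry} with $\bar\sigma=C(A\ell+\ell^2r^{1-\nu}t)$. By~\eqref{eq:crude} and~\eqref{eq:t}, the next call to $\Relax$ moves the projection by $O((\ell^2/A+\ell^3r)\,t)$. This quantity and $e$ are both $O(t/\ell)$, which proves the claim.

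\smallskip
\noindent\emph{Step 4: one stage.}
We show by induction that all anchors are regular and that each stage begins with $F\le r^p$. Both statements hold for the initial point, whose norm is at most $r^p$.

Let $x_0,\dots,x_J$ be the successive values of $x$ in a stage. Put $Y_j:=F(x_j)/r^p$, and let $W_j$ be the value of $W$ after $j$ epochs. Suppose that $Y_0\le1$ and that all anchors before $x_k$ are regular. Up to this time $\sum\beta^2=O(J\gamma^2\ell^3)=O(\ell^{-2})$, so~\eqref{eq:martingale} gives $|W_j|\le\theta$ for $j\le k$.

For $i=n$, the prefactor in~\eqref{eq:epoch} equals $\gamma r$. Expand $F$ at $\pi(x_j)$. By Lemma~\ref{lem:F}, the quadratic remainder is $O(r^p\gamma^2\ell^4)$, and therefore
\[
Y_{j+1}-Y_j=\Delta_j+(W_{j+1}-W_j),\qquad\Delta_j=-\gamma\norm{B(x_j)}^2+O(\gamma/\ell)\qquad(j<k).
\]
We always have $\Delta_j\le\theta$. If $Y_j\ge4\theta$, then (A2) and Lemma~\ref{lem:F} bound $\norm{B(x_j)}$ below by a constant, so $\Delta_j\le-c\gamma$. There are two cases.

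\paragraph{Case 1: $Y_j<4\theta$ for some $j\le k$.}
Summing from the last such index gives $Y_k\le4\theta+\theta+2\theta<2^{-p}$.

\paragraph{Case 2: $Y_j\ge4\theta$ for all $j\le k$.}
Then $0\le Y_k\le1+\theta-c\gamma k$. This is impossible for $k=J$, since $\gamma J=\ell$ is large.

\medskip
Thus $Y_k\le2$ in both cases, and $Y_J\le2^{-p}$. Also, $\sigma(x_k)\le C_1\ell$ by~\eqref{eq:sums}. By~\eqref{eq:epoch}, the projected anchors travel $O(J\gamma r\ell^2)=O(r\ell^3)=O(r^{2/3})$ in each stage. Summing over stages gives $\norm{x_k}\le\rho/2$ for large $s_0$. Hence $x_k$ is regular. Passing to the next stage multiplies $Y$ by $2^p$ and $\sigma$ by at most $2^p$, and it does not decrease $\ell$. This completes the induction.

\smallskip
\noindent\emph{Step 5: counting samples.}
Every iterate of stage $s$ is admissible, and so lies within $C_02^{-s}$ of $S$. The stage uses $J(nK+1)=O(s\,\ell^{6n+2}\,2^{\kappa s})$ samples. Summing over $s\le\log_2(C_0/\varepsilon)$ gives the stated bound.
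\end{proof}

\section{Proof of the lower bounds}

Both examples are built from one system of curvilinear coordinates. For $x=(u,v)\in\R\times\R^{N-1}$ and a parameter $\tau\in(0,1]$, define
\[
V:=3(e^u-1)+\tfrac12\norm v^2,\qquad\omega(u):=\exp\bigl(\tfrac13e^{-u}\bigr),\qquad\phi:=\omega(u)\,v,\qquad\psi:=\tau(1-e^{-V}).
\]
Since $\nabla V=(3e^u,v)$ and $3e^u\omega'=-\omega$, we have the orthogonality relation
\begin{equation}\label{eq:orth}
D\phi(x)\,\nabla V(x)=0\qquad\text{for all }x.
\end{equation}
Sampled gradients will be nearly tangent to the level sets of the convex function $V$. The next lemma shows that a step in such a direction, however long, can lower $V$ only slightly. Put $t(x):=\min\{V(x),1\}$.

\begin{lemma}[Nearly tangent steps]\label{lem:tangent}
Let $j\ge1$ be an integer, let $\kappa:=2j-1$, and let $\Gamma>0$ satisfy $18\sqrt\kappa\,\Gamma\tau^{j+1}\le1$. Suppose that $V(x)>0$ and
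\begin{equation}\label{eq:tangent}
x^+=x+D\phi(x)^\top y+\beta\nabla\psi(x),\qquad|\beta|\le\Gamma\psi(x)^j\norm y .
\end{equation}
Then $V(x^+)>0$ and $t(x^+)^{-\kappa}\le t(x)^{-\kappa}+1$. Consequently, in the notation of Theorem~\ref{thm:lower}, any $k<T_\kappa$ such steps from $x_0$ end at a point of norm greater than $\varepsilon$.
\end{lemma}

\begin{proof}
Evaluate all functions at $x$. Since $0<\psi\le\tau t$ and $\nabla\psi=\tau e^{-V}\nabla V$, we may write $\beta\nabla\psi=\beta'\nabla V$ with
\[
|\beta'|\le\frac{t^je^{-V}\norm y}{18\sqrt\kappa}.
\]
Because $3e^u+\frac12\norm v^2=V+3\ge3$, we have $\norm v\le\norm{\nabla V}\le V+3$. Moreover, $(V+3)e^{-V}\le3$ and $(V+3)^2e^{-V}\le9$. As $\omega\ge1$, the $v$-component $\omega y+\beta'v$ of the step has norm at least $\norm y/2$. Convexity of $e^u$ and~\eqref{eq:orth} now give
\[
V(x^+)\ge V+\beta'\norm{\nabla V}^2+\frac{\norm y^2}8
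\ge V-\frac{t^j\norm y}{2\sqrt\kappa}+\frac{\norm y^2}8
\ge V-\frac{t^{\kappa+1}}{2\kappa}.
\]
Thus $t(x^+)\ge t\,(1-t^\kappa/(2\kappa))>0$. Bernoulli's inequality yields
\[
t(x^+)^{-\kappa}\le t^{-\kappa}(1-t^\kappa/2)^{-1}\le t^{-\kappa}+1.
\]
For the last assertion, note that $t(x_0)\ge3u_0$, whereas $\norm x\le\varepsilon\le\frac14$ implies $V(x)\le4\varepsilon$.
\end{proof}

\begin{lemma}[Local convexity]\label{lem:convex}\leavevmode
\begin{enumerate}
\item For every $\lambda>0$, the function $\lambda\norm\phi^2+\psi^p$ is convex near the origin.
\item Let $m<\nu\le p-2$, and let $\tau$ be sufficiently small in terms of $p$. For every unit vector $\xi$, the function $\norm{\phi+\psi^\nu\xi}^2+\psi^p$ is convex on a ball around the origin whose radius depends only on $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\partial$ denote differentiation in a direction $\dot x=(\dot u,\dot v)$. In this proof, constants and $o(1)$ terms as $x\to0$ are uniform in $N$, $\tau$, and $\xi$. Set
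\[
\mathcal E:=\norm{\dot v}^2+\dot u^2\bigl(\norm v^2+\tau^2\psi^{p-2}\bigr).
\]

(a). Write $\norm\phi^2=\norm v^2/q(u)$, where $q(u)=\exp(-\frac23e^{-u})$. Since $q''(0)=-\frac29q(0)<0$, near the origin we have
\[
\partial^2\norm\phi^2=\frac2q\Bigl\lVert\dot v-\frac{q'}q\dot u\,v\Bigr\rVert^2-\frac{q''}{q^2}\dot u^2\norm v^2\ge c\bigl(\norm{\dot v}^2+\dot u^2\norm v^2\bigr).
\]
Next, $\partial\psi=\tau(3\dot u+o(1)\norm{\dot x})$ and $\psi\,\partial^2\psi=o(1)\tau^2\norm{\dot x}^2$. Hence
\[
\partial^2(\psi^p)=p\psi^{p-2}\bigl((p-1)(\partial\psi)^2+\psi\,\partial^2\psi\bigr)\ge\tau^2\psi^{p-2}\dot u^2-o(1)\norm{\dot v}^2 .
\]
Together these give $\partial^2(\lambda\norm\phi^2+\psi^p)\ge c_\lambda\mathcal E$ near the origin, for some $c_\lambda>0$.

(b). The function equals $\norm\phi^2+\psi^p+2\psi^\nu\ip\xi\phi+\psi^{2\nu}$. Near the origin we have $|\psi|\le\tau$, and for $k=0,1,2$,
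\[
|\partial^k(\psi^\nu)|\le C\tau^2|\psi|^{\nu-2}\norm{\dot x}^k,\qquad
\norm{\dot x}^k\norm{\partial^{2-k}\phi}\le C\norm{\dot x}\sqrt{\mathcal E}.
\]
Since $\nu-2\ge m-1$ and $\tau|\psi|^{m-1}\norm{\dot x}\le\sqrt{\mathcal E}$, the product rule gives $|\partial^2(\psi^\nu\ip\xi\phi)|\le C\tau\mathcal E$. Likewise, $|\partial^2(\psi^{2\nu})|\le C\tau^4\psi^{2\nu-4}\norm{\dot x}^2\le C\tau^2\mathcal E$. For small $\tau$, both terms are absorbed by the lower bound from (a) with $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\xi_1,\dots,\xi_N\in\R^{N-1}$ be unit vectors forming a regular simplex. Then
\[
\sum_i\xi_i=0,\qquad\frac1N\sum_i\xi_i\xi_i^\top=\frac{I}{N-1},\qquad\ip{\xi_i}{\xi_l}=-\frac1{N-1}\quad(i\ne l).
\]

(a). Define $R_i:=\ip{\xi_i}\phi+\psi^m$. The mean loss is
\[
f=\frac{\norm\phi^2}{N-1}+\psi^p .
\]
It vanishes only at the origin, and it is locally convex by Lemma~\ref{lem:convex}(a). The null space of $H$ is the $u$-axis. Near the origin, $\nabla_vf$ is a positive multiple of $v$, so the ravine is $\{v=0\}$. There $\psi=3\tau u+O(u^2)$, and Assumption~\ref{ass:main} follows.

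Consider a step $\sum_ic_i\nabla R_i(x)$ in which some coefficient $c_l$ is zero. It equals $D\phi^\top y+\beta\nabla\psi$ with
\[
y=\sum_ic_i\xi_i,\qquad\beta=m\psi^{m-1}\sum_ic_i .
\]
Since $c_l=0$, we have $\sum_ic_i=-(N-1)\ip y{\xi_l}$. Thus, wherever $V>0$, condition~\eqref{eq:tangent} holds with $j=m-1$ and $\Gamma=m(N-1)$. For small $\tau$, Lemma~\ref{lem:tangent} applies with $\kappa=p-3$. When $N=2$ and $p=4$, the choice $\tau=\frac16$ is allowed and gives~\eqref{eq:example}.

(b). Define
\[
f_i:=\norm{\phi+\psi^\nu\xi_i}^2+\psi^p,\qquad\text{so that}\qquad f=\norm\phi^2+\psi^{2\nu}+\psi^p .
\]
As in (a), the origin is the only minimizer, the ravine is $\{v=0\}$, and Assumption~\ref{ass:main} holds. Writing $y_i:=\phi+\psi^\nu\xi_i$, we compute
\[
\nabla f_i=D\phi^\top(2y_i)+\beta_i\nabla\psi,\qquad\beta_i=2\nu\psi^{\nu-1}\ip{y_i}{\xi_i}+p\psi^{p-1}.
\]
On the ravine this is $O(|u|^\nu)$, so the noise order is $\nu$. Choose $\tau$ small in terms of $p$ alone. Each loss is a fixed smooth function of $u$, $\norm v^2$, and $\ip{\xi_i}v$, and $\mu=2\omega(0)^2$. Hence the data are independent of $N$. Convexity for $\nu>m$ is Lemma~\ref{lem:convex}(b).

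At a point with $V>0$, call an index $i$ \emph{exceptional} if $\norm{y_i}<\psi^\nu/2$. Since $\norm{y_i-y_l}\ge\psi^\nu$ for $i\ne l$, at most one index is exceptional. Set $j:=p-1-\nu$, and note that $1\le j\le\nu-1$. Every other index satisfies
\[
|\beta_i|\le(\nu\psi^{\nu-1}+p\psi^j)\,\norm{2y_i}\le2p\,\psi^j\,\norm{2y_i}.
\]
Condition~\eqref{eq:tangent} is invariant under scaling the step. Thus every real multiple of such a gradient satisfies it with $\Gamma=2p$.

The index $i_k$ is independent of $x_k$, so the probability of drawing an exceptional index in the first $T$ steps is at most $T/N$. Outside this event, Lemma~\ref{lem:tangent} applies to each of these steps with $\kappa=2j-1=2p-3-2\nu$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. \emph{Math. Program.}, 2025. arXiv:2409.19791.

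\bibitem{DD} D.~Davis and D.~Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

\bibitem{MBB} S.~Ma, R.~Bassily, and M.~Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. In \emph{ICML}, 2018.

\bibitem{LDBDM} C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis, and Y.-A.~Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

\bibitem{Vaswani} S.~Vaswani, A.~Mishkin, I.~Laradji, M.~Schmidt, G.~Gidel, and S.~Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. In \emph{NeurIPS}, 2019.

\bibitem{Loizou} N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. In \emph{AISTATS}, 2021.

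\bibitem{Fatkhullin} I.~Fatkhullin, J.~Etesami, N.~He, and N.~Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L ojasiewicz inequality. In \emph{NeurIPS}, 2022.

\bibitem{Ho} N.~Ho, T.~Ren, S.~Sanghavi, P.~Sarkar, and R.~Ward. An exponentially increasing step-size for parameter estimation in statistical models. arXiv:2205.07999, 2022.

\bibitem{Kelner} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. In \emph{COLT}, 2022.

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72(2), 2025.

\bibitem{MaChen} J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

\bibitem{JeongHong} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

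\bibitem{Katzenberger} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19(4), 1991.

\bibitem{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.

\bibitem{GT} I.~M. Gelfand and M.~L. Tsetlin. The principle of non-local search in automatic optimization systems. \emph{Dokl. Akad. Nauk SSSR}, 137:295--298, 1961.

\bibitem{GK} C.~W. Gear and I.~G. Kevrekidis. Telescopic projective methods for parabolic differential equations. \emph{J. Comput. Phys.}, 187(1), 2003.

\bibitem{Lookahead} M.~R. Zhang, J.~Lucas, J.~Ba, and G.~E. Hinton. Lookahead optimizer: $k$ steps forward, 1 step back. In \emph{NeurIPS}, 2019.

\bibitem{Kidambi} R.~Kidambi, P.~Netrapalli, P.~Jain, and S.~M. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. arXiv:1803.05591, 2018.

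\bibitem{LiuBelkin} C.~Liu and M.~Belkin. Accelerating SGD with momentum for over-parameterized learning. arXiv:1810.13395, 2018.

\bibitem{Glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13(2):203--210, 1963.

\end{thebibliography}

\end{document}
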